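# Learning Distributions with Smooth Discriminators: A Sharp Analysis of the Dimension Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial losses compare two distributions through test functions of Hölder smoothness $p$. We study what such a loss certifies, how fast it converges on samples, and how both answers depend on the dimension. First, we prove that the transport cost $W_p^p$ is at most $C_p\,d^{(p-2)_+/2}$ times the smooth loss, where $d$ is the doubling dimension of the support of *one* of the two distributions. The power of $d$ is optimal, and the ambient dimension $D$ does not appear. In particular, Rio's one-dimensional inequality between the Wasserstein and Zolotarev metrics holds in every dimension and for every order. Second, for *every* distribution on the unit ball, we bound the expected loss of the empirical measure above and below by one explicit functional. The two bounds agree up to logarithms, uniformly in $D$, if and only if $p\le2$. For $p>2$ we find the exact power of $D$ that separates them in the worst case. As a consequence, fitting a generative model against $p$-smooth discriminators attains the minimax rate in $W_p$, up to logarithms.

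## 1 Introduction

Two distributions can be mutually singular and still give nearly the same mean to every smooth function. This is why generative models can be trained against a restricted class of discriminators. Hölder balls are the usual theoretical model of that class (Liang, 2021; Tang and Yang, 2023). Such a loss should *discriminate*, so that a small value certifies geometric closeness. It should also *generalize*, so that it is small between a distribution and a sample from it (Arora et al., 2017).

Both properties are well understood for Lipschitz test functions, and much less so for smoother ones. For discrimination, the natural statement is Rio's (1998) inequality $W_p^p\le C_p\zeta_p$, where $\zeta_p$ is the Zolotarev metric. Rio proved it on the real line. Bołbotowski and Bouchitté (2025) extended the case $p=2$ to $\mathbb R^D$. To our knowledge, the case $p>2$, $D\ge2$ has remained open. For generalization, known exponents depend on the intrinsic dimension of the data, but the prefactors depend on $D$ in a way that has not been determined.

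One motivation for our question is the analysis of off-policy evaluation from human preferences by Li, Ji, Chen and Wang (2024). They split an error into summands and move each summand between two distributions using a $\chi^2$-divergence *restricted* to a function class. Each summand has its own mismatch coefficient, and the costs add. They also argue that smooth functions on a low-dimensional set overlook local differences between distributions. We study the mismatch between a distribution and its sample, and we determine how much transport cost smooth functions can overlook.

There are three difficulties. (i) A transport potential has kinks at many scales, and smoothing the scales separately makes their contributions accumulate. (ii) Ordinary mollification pays for the ambient dimension. (iii) Higher derivatives are tensors with many entries, even when the data have few degrees of freedom.

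**Our results.**

- We prove Rio's inequality for all $p>1$ and all $D$. The constant has the optimal order $d^{(p-2)_+/2}$ in the intrinsic dimension of one distribution. The other distribution is arbitrary.
- For every distribution $\mu$ on the unit ball, we compare the sampling error with a functional $\Psi_n(\mu)$ of the masses of balls. Up to logarithms, their ratio lies between $1$ and $D^{\theta(p)}$, where
$$\theta(p)=\frac1{2p}\sum_{l\ge2}(p-l)_+ .$$
This exponent is optimal. It vanishes exactly when $p\le 2$, and $\theta(3)=1/6$, $\theta(4)=3/8$.

### 1.1 Related Work

**Wasserstein and Zolotarev metrics.** For $p\le2$, the dual of Rio's inequality is an insertion statement of the type in Ilmanen's lemma (Lasry and Lions, 1986; Bernard, 2010; Kryštof, 2018). The substantially new range is therefore $p>2$. There, Wells (1973) showed that smooth separation of sets can fail in Hilbert space. Gaussian smoothing of distance functions is classical in coupling arguments (Yurinskii, 1977). Those arguments treat one scale and pay for $D$.

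**Convergence of empirical measures.** Multiscale bounds in Wasserstein distance go back to Dudley (1969); see also Weed and Bach (2019). Kloeckner (2020) obtained the worst-case Hölder rate on a cube. Tang and Yang (2023), Stéphanovitch et al. (2024) and Chakraborty and Bartlett (2025) obtained intrinsic-dimensional rates with $D$ held fixed. Our bounds are two-sided for each distribution and explicit in $D$.

**Ambient dimension in deep learning theory.** Bounds for regression on low-dimensional sets carry polynomial factors of $D$ (Nakada and Imaizumi, 2020; Jiao et al., 2023), as the survey of Jiao et al. (2026) discusses. The bound of Li et al. (2024) has an additive term that grows with $D$.

**Notation.** We fix $p>1$ and set $k=\lceil p\rceil-1$ and $\gamma=p-k\in(0,1]$. The Euclidean norm is $|\cdot|$, closed balls are $B(x,t)$, and $\mathbb B=B(0,1)\subset\mathbb R^D$. For a multilinear form, $\|\cdot\|$ is the supremum over unit arguments and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Unless stated otherwise, constants $c,C>0$ depend only on $p$. The empirical measure of $n\ge2$ independent draws $X_1,\dots,X_n$ from $\mu$ is $\mu_n$.

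## 2 Preliminaries

### 2.1 Hölder Functions and Smooth Metrics

For $f\in C^k(\Omega)$, let
$$[f]_{p,\Omega}=\sup_{x\ne y\in\Omega}\frac{\|\nabla^kf(x)-\nabla^kf(y)\|}{|x-y|^{\gamma}}.$$

**Definition 2.1 (Smooth metrics).** The class $\mathcal H^p$ consists of the functions on $\mathbb B$ with $\|\nabla^lf\|\le1$ for $0\le l\le k$ and $[f]_{p,\mathbb B}\le1$. The Hölder and Zolotarev metrics are
$$\mathsf H_p(\mu,\nu)=\sup_{f\in\mathcal H^p}\int f\,d(\mu-\nu),\qquad \zeta_p(\mu,\nu)=\sup_{[f]_{p,\mathbb R^D}\le1}\int f\,d(\mu-\nu).$$

These norms are invariant under rotations, and the metrics do not change when unused coordinates are added. The restricted divergence of Li et al. (2024) is $\sup_{f}\mathbb E_\mu[f]^2/\mathbb E_\nu[f^2]-1$. That ratio ignores the scale of $f$, and smooth functions are dense in $L^2$. To benefit from smoothness we therefore keep the norm constraint.

### 2.2 Optimal Transport

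The cost $W_p^p(\mu,\nu)$ is the least value of $\mathbb E|X-Y|^p$ over couplings of $\mu$ and $\nu$. Kantorovich duality (Villani, 2009, Theorem 5.10) states that
$$W_p^p(\mu,\nu)=\sup\Big\{\int\varphi\,d\mu-\int\psi_0\,d\nu:\ \varphi(x)-\psi_0(y)\le|x-y|^p\ \text{ for all }x,y\Big\},\tag{1}$$
where $\varphi,\psi_0$ range over bounded continuous functions.

### 2.3 Intrinsic Dimension

**Definition 2.2 (Doubling dimension).** For $d\ge1$, a set $S$ has doubling dimension at most $d$ if, for every $r>0$, each subset of $S$ of diameter at most $2r$ can be covered by at most $2^d$ sets of diameter at most $r$.

This property passes to subsets. One may take $d=1$ for a line, $d=4D$ for $\mathbb R^D$, and $d=\log_2n$ for any set of at most $n$ points. For a closed manifold, $d$ is bounded in terms of its dimension, volume and reach, independently of $D$.

## 3 Multiscale Construction of a Discriminator

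By (1), it is enough to place a smooth function between two transport potentials. Let $S$ be finite and let $\varphi:S\to\mathbb R$. Define
$$\psi(y)=\max_{x\in S}\{\varphi(x)-|x-y|^p\},\qquad g(y)=\max_{x\in S}\{\varphi(x)-2|x-y|^p\}.\tag{2}$$
Then $g\le\psi$ everywhere and $\varphi\le g$ on $S$. We smooth $g$ at a scale that the gap $\psi-g$ can accommodate.

The building block is the cutoff $\chi[A,t,\epsilon]$ of Lemma C.1. It equals $1$ within distance $t$ of $A$ and $0$ at distance at least $(1+\epsilon)t$. Let $K$ be the least integer such that
$$\eta:=p2^{p+1}/K\le 2^{-p}/(2^p+4).\tag{3}$$
Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,\frac12]$, equals $1$ on $[1,\infty)$, and takes values in $(0,1)$ in between.

> **Algorithm 1: Smooth discriminator from a transport potential**
>
> **Require:** a finite set $S$, a function $\varphi$ on $S$, and $t_0\in(0,1]$. Put $t_j=2^jt_0$.
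>
> 1. *Threshold tests.* For $\lambda\in\{1,2\}$, $t>0$ and $v\in\mathbb R$, let $A_i=\{x\in S:\varphi(x)\ge v+\lambda((i-1)t/K)^p\}$ and
> $$b_{\lambda,t,v}=1-\prod_{i=1}^K\big(1-\chi[A_i,\,it/K,\,1/K]\big).$$
> 2. *One-scale approximation.* With $v_m=\min\varphi-2t^p+m\eta t^p$, let
> $$G_t=v_0+\eta t^p\sum_{m\ge0}b_{2,t,v_m}.$$
> 3. *Gap detection.* Let
> $$a_t=1-\prod_{v\in\eta t^p\mathbb Z}\big(1-b_{1,t,v+3\eta t^p}\,(1-b_{2,2t,v})\big).$$
> 4. *Scale selection.* Let $h_0=0$, and for $j\ge1$ let
> $$h_j=\prod_{i\ge j}\big(1-\vartheta(2^{(i-j)/2}a_{t_i})\big).$$
>
> **Output:** $f=\sum_{j\ge0}(h_{j+1}-h_j)\,G_{t_j}$.

The factor $2^{(i-j)/2}$ in Step 4 lets even a weak signal at a coarse scale switch off all much finer scales. As a result, at most three scales act at any point.

## 4 Main Results

We begin with discrimination.

**Assumption 4.1 (Low-dimensional support).** The distribution $\mu$ is concentrated on a subset of $\mathbb R^D$ of doubling dimension at most $d$.

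**Theorem 4.2 (Sharp transport inequality).** Let $\mu,\nu$ have finite $p$-th moments, and let $\mu$ satisfy Assumption 4.1. Then
$$W_p^p(\mu,\nu)\le C\,d^{(p-2)_+/2}\,\zeta_p(\mu,\nu).$$
If both distributions are concentrated on $\mathbb B$, the same bound holds with $\mathsf H_p$ in place of $\zeta_p$.

Both bounds are optimal in $d$, up to a factor depending only on $p$. Over all pairs of distributions on $\mathbb R^D$, respectively on $\mathbb B$, the optimal constant has order $D^{(p-2)_+/2}$.

*Proof.* The argument is given in Appendix A. ∎

Generalization needs no assumption on the support. It is described by the following quantity.

**Definition 4.3 (Sampling profile).** For a distribution $\mu$ on $\mathbb B$, let
$$\Psi_n(\mu)=\sup_{0<t\le1}\ t^p\int\frac{d\mu(x)}{\sqrt{1+n\mu(B(x,t))}}.$$

We always have $\Psi_n(\mu)\ge(1+n)^{-1/2}$. Accordingly, we measure the sampling error by
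$$\mathcal E_n(\mu)=\mathbb E\,\mathsf H_p(\mu_n,\mu)+n^{-1/2}.$$

**Theorem 4.4 (Sampling error of every distribution).** For all $D\ge1$, all $n\ge2$ and every $\mu$ on $\mathbb B$,
$$\frac{c\,\Psi_n(\mu)}{(\log n)^{p+(p-2)_+/2}}\ \le\ \mathcal E_n(\mu)\ \le\ C(\log n)^{p+k+1}D^{\theta(p)}\,\Psi_n(\mu).$$
Moreover, for $p>2$ and $D\ge2k$ there is a distribution $\mu$ on $\mathbb B$ such that, for all $n\ge D^{k-1}$,
$$\mathcal E_n(\mu)\ge c\,(\log D)^{-(k+1)/2}D^{\theta(p)}\,\Psi_n(\mu).$$

*Proof.* The argument is given in Appendix B. ∎

The two theorems combine into a guarantee for generative models. Its hypothesis holds, for example, for any $\delta$-approximate minimizer of $\mathsf H_p(\mu_n,\cdot)$ over a model that contains $\mu$.

**Corollary 4.5.** Let $\mu$ and an estimator $\widehat\nu$ be distributions on $\mathbb B$ with $\mathsf H_p(\mu_n,\widehat\nu)\le\mathsf H_p(\mu_n,\mu)+\delta$. Then
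$$\mathbb E\,W_p^p(\mu,\widehat\nu)\le C(1+\log n)^{C}\big(D^{\theta(p)}\Psi_n(\mu)+\delta\big).$$
If the support of $\mu$ can be covered by $At^{-d_0}$ sets of diameter at most $t$ for every $t\le1$, then $\Psi_n(\mu)\le(A/n)^{\min\{p/d_0,\,1/2\}}$.

*Proof.* We have $W_p^p(\mu,\widehat\nu)\le2^{p-1}\big(W_p^p(\mu_n,\mu)+W_p^p(\mu_n,\widehat\nu)\big)$. The measure $\mu_n$ satisfies Assumption 4.1 with $d=\log_2n$. Apply Theorem 4.2 to both terms, and then apply Theorem 4.4.

For the second claim, the cover gives $\int\mu(B(x,t))^{-1}d\mu(x)\le At^{-d_0}$. By Jensen's inequality, $\Psi_n\le\sup_{t\le1}t^p\min\{1,(At^{-d_0}/n)^{1/2}\}$. Now use $\min\{1,x^{1/2}\}\le x^\beta$ with $\beta=\min\{p/d_0,1/2\}$. ∎

**(I) Smoother discriminators certify more.** On a $d_0$-dimensional cube, the minimax risk in $W_p^p$ is at least of order $n^{-\min\{p/d_0,1/2\}}$ (Singh and Póczos, 2018). Corollary 4.5 is therefore optimal in $n$ up to logarithms, without any density assumption.

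Closeness in $W_1$ does not give this guarantee. Let $\mu$ be uniform on the cube, with $d_0>2p$, and move mass $n^{-1/d_0}$ a constant distance away from the cube. The change in $W_1$ has the order of the sampling error. The change in $W_p$ has order $n^{-1/(pd_0)}$, far above the optimal $n^{-1/d_0}$.

**(II) Discrimination depends only on the intrinsic dimension.** Theorem 4.2 places no geometric condition on $\nu$. It applies when the data lie on a manifold and the model spreads mass throughout the ambient space.

**(III) Generalization has a threshold at order two.** For $p\le2$, the masses of balls determine the sampling error up to logarithms, whatever the value of $D$. For $p>2$, the ambient dimension enters polynomially. Taking $n=D^{k-1}$ in Theorem 4.4 shows that no smaller exponent than $\theta(p)$ is possible.

## 5 Proof Sketch

**Proof outline for Theorem 4.2.** We first construct cutoffs whose $l$-th derivatives cost $d^{(l-2)_+/2}$. A Lasry–Lions regularization of the squared distance provides two derivatives at no cost. Gaussian smoothing provides the remaining ones. After a constant is subtracted, its bias is a Gaussian maximum over a net of $S$, so a bandwidth of order $d^{-1/2}$ suffices for every $D$.

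Algorithm 1 then selects at each point a scale $t$ with two properties. It is large enough that $G_t$ approximates $g$, and small enough that the approximation error fits under $\psi$. The lower bound uses product measures with matching moments.

**Proof outline for Theorem 4.4.** We build nested partitions of the sample and telescope Taylor polynomials along them. This writes a test function as a sum of multilinear terms. In a step resembling the accounting of Li et al. (2024), we charge each term only for the mismatch restricted to its own features, and add the charges. Each term can be charged at several levels of the partition. A weighted geometric mean of those charges produces $\theta(p)$. The lower bounds use cutoffs of separated clusters and a random multilinear form.

## 6 Conclusion

A $p$-smooth loss controls the $p$-th transport cost, with a constant whose optimal order depends only on the intrinsic dimension. Its sampling error follows the profile $\Psi_n$, up to logarithms and an optimal power of the ambient dimension. We have not optimized the logarithms in Theorem 4.4 or the dependence on $p$. For $p>2$, a finer profile that closes the gap $D^{\theta(p)}$ for each individual distribution remains to be found.

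## Appendix A. Proof for Theorem 4.2

Put $\kappa_l=d^{(l-2)_+/2}$ for real $l\ge0$. We use two terms for a smooth function $F$.

- $F$ is **$t$-regular** if $\|\nabla^lF\|\le C\kappa_lt^{-l}$ everywhere, for $0\le l\le k+1$.
- $F$ is **flat at $y$** if all its derivatives of positive order vanish at $y$.

Since $\kappa_l\kappa_{l'}\le\kappa_{l+l'}$, sums and products of a bounded number of $t$-regular functions are $t$-regular.

In Steps (i)–(v), $S$ is finite with doubling dimension at most $d$, and we analyze Algorithm 1. Choose a maximizer $x(y)$ in the definition of $g(y)$, and put $r(y)=|x(y)-y|$. By (2),
$$r(y)^p\le\psi(y)-g(y)\le\max_{x\in S}|x-y|^p.\tag{4}$$
With the convention $\max\emptyset=-\infty$, define
$$g_{\lambda,t}(y)=\max\{\varphi(x)-\lambda|x-y|^p:\ x\in S,\ |x-y|\le t\}.$$
Then $g_{1,t}\le\psi$ and $g_{2,t}\le g$. Also $g_{2,t}(y)=g(y)$ whenever $r(y)\le t$.

**Step (i): Threshold tests.** By Lemma C.1, $b=b_{\lambda,t,v}$ is $t$-regular, takes values in $[0,1]$, and is flat wherever it equals $0$ or $1$. We claim that
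$$g_{\lambda,t}(y)\ge v\ \Rightarrow\ b(y)=1,\qquad b(y)>0\ \Rightarrow\ g_{\lambda,2t}(y)\ge v-\eta t^p.\tag{5}$$

For the first implication, take a maximizer $x$ for $g_{\lambda,t}(y)$. Choose $1\le i\le K$ with $(i-1)t/K\le|x-y|\le it/K$. Then $x\in A_i$, so the $i$-th cutoff equals $1$ at $y$.

For the second implication, some $i$ and some $x\in A_i$ satisfy $|x-y|\le(i+1)t/K\le2t$. By the mean value theorem,
$$\varphi(x)-\lambda|x-y|^p\ge v-2t^p\Big[\big(\tfrac{i+1}K\big)^p-\big(\tfrac{i-1}K\big)^p\Big]\ge v-\eta t^p.$$

**Step (ii): One-scale approximation.** The sum defining $G_t$ is finite, because $b_{2,t,v}=0$ for $v>\max\varphi$.

Suppose that $r(y)\le t$. Then $g_{2,t}(y)=g(y)\ge v_0$. By (5), the $m$-th summand equals $1$ at $y$ if $v_m\le g(y)$, and equals $0$ if $v_m>g(y)+\eta t^p$. Thus all summands but at most one are flat at $y$. It follows that, whenever $r(y)\le t$,
$$0\le G_t(y)-g(y)\le2\eta t^p,\qquad\|\nabla^lG_t(y)\|\le C\kappa_lt^{p-l}\quad(1\le l\le k+1).\tag{6}$$

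**Step (iii): Gap detection.** We show that $a_t$ is $t$-regular and that
$$t/2<r(y)\le t\ \Rightarrow\ a_t(y)=1,\qquad a_t(y)>0\ \Rightarrow\ \psi(y)-g(y)\ge2\eta t^p.\tag{7}$$

Write $q_v=b_{1,t,v+3\eta t^p}(1-b_{2,2t,v})$. If $q_v(y)>0$, then (5) gives
$$g_{2,2t}(y)<v\le g_{1,2t}(y)-2\eta t^p.\tag{8}$$
In this case both maxima are finite, and they differ by at most $(2t)^p$. So at each $y$, at most $2^p/\eta+1$ of the $q_v$ are nonzero, and the others are flat at $y$. Moreover, (8) confines $v$ to a bounded interval that does not depend on $y$. The product defining $a_t$ is therefore finite, and $a_t$ is $t$-regular.

Suppose that $a_t(y)>0$, so that (8) holds for some $v$. If $r(y)\le2t$, then $g(y)=g_{2,2t}(y)$, and (8) gives the required gap. If $r(y)>2t$, the gap follows from (4).

Now suppose that $t/2<r(y)\le t$. Using the point $x(y)$, we get $g_{1,t}(y)\ge g(y)+2^{-p}t^p$. Let $v$ be the least element of $\eta t^p\mathbb Z$ that exceeds $g(y)+2^p\eta t^p$. By (5), $b_{2,2t,v}(y)=0$. By (3),
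$$v+3\eta t^p\le g(y)+(2^p+4)\eta t^p\le g_{1,t}(y).$$
Hence $q_v(y)=1$, and so $a_t(y)=1$.

**Step (iv): Scale selection.** By (4) and (7), only finitely many $a_{t_i}$ are nonzero on any bounded set. Thus each $h_j$ is smooth, and on a bounded set $h_j=1$ for all large $j$. Also $0\le h_j\le h_{j+1}\le1$, and $h_j$ is flat wherever it equals $0$ or $1$.

For $1\le l\le k+1$, the $l$-th derivative of the $i$-th factor of $h_j$ has norm at most
$$C\kappa_l\,2^{(i-j)l/2}\,t_i^{-l}=C\kappa_l\,t_j^{-l}\,2^{-(i-j)l/2}.$$
These bounds are summable over $i\ge j$, and every factor lies in $[0,1]$. By Leibniz's rule, $h_j$ is $t_j$-regular. The functions $w_j=h_{j+1}-h_j$ therefore form a locally finite partition of unity, and $w_j$ is $t_j$-regular.

Call $j$ *active at $y$* if $h_j(y)<1$ and $h_{j+1}(y)>0$. If $j$ is not active, then $w_j$ vanishes and is flat at $y$. Let $j(y)$ be the largest $j$ with $h_j(y)<1$. Active indices have three properties.

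(a) *They lie in $\{j(y)-2,\,j(y)-1,\,j(y)\}$.* If $j\ge3$ and $h_j(y)<1$, then $2^{(i-j)/2}a_{t_i}(y)>1/2$ for some $i\ge j$. The $i$-th factor of $h_{j-2}(y)$ then vanishes.

(b) *They satisfy $r(y)\le t_j$.* Since $h_{j+1}(y)>0$, we have $a_{t_i}(y)<1$ for every $i>j$. By (7), $r(y)\notin(t_{i-1},t_i]$ for every such $i$.

(c) *They satisfy $j=0$ or $2\eta t_j^p\le\psi(y)-g(y)$.* If $j\ge1$ and $h_j(y)<1$, then $a_{t_i}(y)>0$ for some $i\ge j$, and (7) applies.

**Step (v): Bounds on the output.** By (6), (b) and (c), the function $f=\sum_jw_jG_{t_j}$ satisfies
$$g\le f\le\psi+t_0^p.\tag{9}$$
Fix $y$ and put $t(y)=t_{j(y)}$. Treating $g(y)$ as a constant, write $f-g(y)=\sum_jw_j\,(G_{t_j}-g(y))$. Differentiate at $y$, and use (a), (b) and (6). This gives
$$\|\nabla^lf(y)\|\le C\kappa_l\,t(y)^{p-l}\quad(1\le l\le k+1).\tag{10}$$
Since $j(y)$ is active, (c) gives
$$t(y)^p\le t_0^p+\frac{\psi(y)-g(y)}{2\eta}.\tag{11}$$

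We have $\kappa_k^{1-\gamma}\kappa_{k+1}^\gamma=\kappa_p$. The powers of $t(y)$ in (10) cancel in the following product:
$$\|\nabla^kf\|^{1-\gamma}\,\|\nabla^{k+1}f\|^{\gamma}\le\Gamma:=C\kappa_p\qquad\text{on }\mathbb R^D.$$

Let $\Delta=\|\nabla^kf(y)-\nabla^kf(z)\|>0$. By symmetry, assume that $\|\nabla^kf(y)\|\ge\Delta/2$. Follow the segment from $y$ toward $z$ until $\nabla^kf$ has first moved by $\Delta/4$. On this part of the segment, $\|\nabla^kf\|\ge\Delta/4$. Therefore
$$\Delta/4\le|y-z|\,\Gamma^{1/\gamma}(\Delta/4)^{1-1/\gamma}.$$
Rearranging gives
$$[f]_{p,\mathbb R^D}\le4\Gamma.\tag{12}$$

**Step (vi): General supports.** Let $S$ now be the set in Assumption 4.1, and let $(\varphi,\psi_0)$ be admissible in (1). Choose a dense sequence $x_1,x_2,\dots$ in $S$. Let $f_m$ be the output of Algorithm 1 for $\{x_1,\dots,x_m\}$ and $t_0=1/m$.

The corresponding functions in (2) satisfy $\psi\le\psi_0$ and
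$$\varphi(x_1)-2|x_1-y|^p\le g(y)\le\psi(y)\le\sup\varphi.$$
By (9)–(11), the derivatives of $f_m$ of orders $0,\dots,k$ are locally bounded, uniformly in $m$. By (12) and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^k$.

The limit $f$ satisfies $[f]_{p,\mathbb R^D}\le C\kappa_p$ and $f\le\psi_0$. By continuity, $f\ge\varphi$ on $S$. The function $f$ grows at most like $|y|^p$, so it is integrable. Hence
$$\int\varphi\,d\mu-\int\psi_0\,d\nu\le\int f\,d(\mu-\nu)\le C\kappa_p\,\zeta_p(\mu,\nu).$$
Taking the supremum in (1) proves the first inequality.

If both measures are concentrated on $\mathbb B$, take $S\subset\mathbb B$. By (4) and (11), $t(y)\le C$ on $\mathbb B$. By (10) and (12), $(f-f(0))/(C\kappa_p)\in\mathcal H^p$. This proves the second inequality.

**Step (vii): Optimality.** Let $P$ and $Q$ be the positive and negative parts of
$$2^{-k}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}\delta_{i/(k+1)}.$$
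They are probability measures with equal moments up to order $k$. Their supports are at distance $1/(k+1)$.

Let $\mu$ and $\nu$ be the images of $P^{\otimes m}$ and $Q^{\otimes m}$ under $x\mapsto x/\sqrt m$. They lie in the unit ball of $\mathbb R^m$, and their supports are also at distance $1/(k+1)$. Thus $W_p^p(\mu,\nu)\ge(k+1)^{-p}$.

Replace the coordinates one at a time, as in Lindeberg's method. At each replacement, expand the test function to order $k$ around $0$ in that coordinate. The polynomial terms cancel in expectation, and each of the two remainders is at most $m^{-p/2}$. Hence
$$\max\{\zeta_p(\mu,\nu),\mathsf H_p(\mu,\nu)\}\le2m^{1-p/2}.$$

For $p>2$, the choice $m=\max\{1,\lfloor d/4\rfloor\}$ proves optimality in $d$, and $m=D$ proves optimality in $D$. For $p\le2$, take $m=1$. ∎

## Appendix B. Proof for Theorem 4.4

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, and put
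$$R_n=\mathbb E\sup_{f\in\mathcal H^p}\frac1n\sum_i\varepsilon_if(X_i).$$
The standard symmetrization inequalities give $\mathbb E\,\mathsf H_p(\mu_n,\mu)\le2R_n$ and $R_n\le2\mathcal E_n(\mu)$. It therefore suffices to bound $R_n$.

Let $L=1+\lceil2\log_2n\rceil$ and $N_i(t)=\#\{i':|X_{i'}-X_i|\le t\}$. Given $X_1=x$, the variable $N_1(t)-1$ is binomial with parameters $n-1$ and $q=\mu(B(x,t))$. Consequently $\mathbb E[N_1(t)^{-1}\mid X_1=x]\le\min\{1,1/(nq)\}$. Two applications of Jensen's inequality give
$$(1+nq)^{-1/2}\le\mathbb E\big[N_1(t)^{-1/2}\mid X_1=x\big]\le\sqrt2\,(1+nq)^{-1/2}.\tag{13}$$

**Step (i): Decomposition into summands.** Condition on the sample. Take the nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of Lemma C.2, whose cells have diameter at most $\rho_j=8L4^{-j}$. Put $T_j=\sum_{V\in\mathcal P_j}\sqrt{|V|}$. By that lemma and (13),
$$\mathbb E[\rho_j^pT_j]\le2(8L)^p\,n\Psi_n(\mu).\tag{14}$$

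Choose one sample point in each cell. Let $c_j(i)$ be the point chosen for the level-$j$ cell that contains $i$. For $j\ge1$, put $u_j=c_j-c_{j-1}$. This vector is constant on level-$j$ cells, and $|u_j|\le4\rho_j$. Replacing $f(X_i)$ by $f(c_J(i))$ costs at most $\rho_J\le8L/n^2$.

Let $P_c$ be the degree-$k$ Taylor polynomial of $f$ at $c$, and set $P_{c_{-1}}=0$. Then
$$f(c_J)=\sum_{j=0}^J(P_{c_j}-P_{c_{j-1}})(c_J)=\sum_{j=0}^J\sum_{m=0}^kA_{j,m}\big[(c_J-c_j)^{\otimes m}\big],$$
where $A_{j,m}=\nabla^m(f-P_{c_{j-1}})(c_j)/m!$. This form is symmetric and constant on level-$j$ cells. It satisfies $\|A_{j,m}\|\le(4\rho_j)^{p-m}$. For $j\ge1$ this is Taylor's theorem, and for $j=0$ it follows from $\|\nabla^mf\|\le1$.

Substitute $c_J-c_j=\sum_{j'>j}u_{j'}$. This writes $f(c_J(i))$ as a sum of at most $CL^{k+1}$ terms of the form
$$F(i)=A_{j_0,m}[u_{j_1},\dots,u_{j_m}](i),\qquad j_0<j_1\le\dots\le j_m,\quad 0\le m\le k.$$

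**Step (ii): Restricted mismatch of one summand.** For a cell $V$ and a tensor-valued feature map $\Phi$, define
$$\mathfrak m(V,\Phi)=\sup_{\|T\|_{\rm HS}\le1}\sum_{i\in V}\varepsilon_i\langle T,\Phi(i)\rangle .$$
This plays the role of the restricted divergence of Li et al. (2024), with the coefficient norm in place of the $L^2$ norm. It equals $\|\sum_{i\in V}\varepsilon_i\Phi(i)\|_{\rm HS}$, so
$$\mathbb E_\varepsilon\,\mathfrak m(V,\Phi)\le\sqrt{|V|}\,\max_i\|\Phi(i)\|_{\rm HS}.$$

Fix $l\in\{0,\dots,m\}$. On a cell of $\mathcal P_{j_l}$, the form $A_{j_0,m}$ and its first $l$ arguments are constant. On that cell we can write $F(i)=\langle T,\Phi(i)\rangle$ with
$$T=A_{j_0,m}[u_{j_1},\dots,u_{j_l},\cdot,\dots,\cdot],\qquad \Phi=u_{j_{l+1}}\otimes\dots\otimes u_{j_m}.$$
The map $\Phi$ does not depend on $f$.

A $q$-linear form on $\mathbb R^D$ satisfies $\|T\|_{\rm HS}\le D^{(q-1)_+/2}\|T\|$. To see this, fix all but one of its arguments at basis vectors and sum the squares. Adding over cells, we get
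$$\mathbb E_\varepsilon\sup_f\sum_i\varepsilon_iF(i)\le4^p\,\rho_{j_0}^{p-m}\rho_{j_1}\cdots\rho_{j_m}\,D^{(m-l-1)_+/2}\,T_{j_l}.\tag{15}$$

Take the geometric mean of the bounds (15) over $l$, with weights $\omega_0=(p-m)/p$ and $\omega_1=\dots=\omega_m=1/p$. For $m=0$ the resulting exponent of $D$ is zero. For $m\ge1$ it is
$$\frac{(p-m)(m-1)+\frac12(m-1)(m-2)}{2p}=\frac1{2p}\sum_{l=2}^m(p-l)\le\theta(p).$$
The left side of (15) is therefore at most
$$4^pD^{\theta(p)}\prod_{l=0}^m(\rho_{j_l}^pT_{j_l})^{\omega_l}\le4^pD^{\theta(p)}\sum_{l=0}^m\omega_l\,\rho_{j_l}^pT_{j_l}.$$
Apply (14) and add the summands. Since $\Psi_n\ge(1+n)^{-1/2}$, the replacement error $8L/n^2$ is absorbed. We obtain $R_n\le CL^{p+k+1}D^{\theta(p)}\Psi_n(\mu)$, which proves the upper bound.

**Step (iii): Lower bound for every distribution.** Fix $t\in(0,1]$ and put $s=t/(2L)$. Give index $i$ the weight $N_i(t)^{-1/2}\in[n^{-1/2},1]$. We form clusters by ball growing (Awerbuch, 1985).

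Pick any remaining sample point. Let $\ell\ge0$ be the least integer such that the remaining weight within distance $(\ell+1)s$ of it is at most twice the remaining weight within distance $\ell s$. Then $2^\ell\le n^{3/2}$, so $\ell\le L$. The remaining indices within distance $\ell s$ form a cluster. Delete all indices within distance $(\ell+1)s$, and repeat.

The clusters have diameter at most $t$, are more than $s$ apart, and carry at least half of the total weight. If $i$ lies in a cluster $V$, then $|V|\le N_i(t)$. Hence
$$\sum_V\sqrt{|V|}\ge\frac12\sum_{i=1}^nN_i(t)^{-1/2}.\tag{16}$$

Let $A$ be the set of sample points in clusters whose sum of signs is positive. Put $\chi=\chi[A,s/2,1]$. This function equals $1$ on those clusters and $0$ on the other clusters.

The set $A$ has doubling dimension at most $L$. Lemma C.1 and the bound
$$[\chi]_{p,\mathbb R^D}\le(2\sup\|\nabla^k\chi\|)^{1-\gamma}(\sup\|\nabla^{k+1}\chi\|)^\gamma$$
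show that $c\,s^pL^{-(p-2)_+/2}\chi\in\mathcal H^p$.

The function $\chi$ is independent of the signs outside the clusters. By Khintchine's inequality,
$$\mathbb E_\varepsilon\sum_i\varepsilon_i\chi(X_i)=\sum_V\mathbb E\Big(\sum_{i\in V}\varepsilon_i\Big)_+\ge c\sum_V\sqrt{|V|}.$$
Combine this with (16) and (13), and take the supremum over $t$. This gives $R_n\ge cL^{-p-(p-2)_+/2}\Psi_n(\mu)$.

**Step (iv): Optimality of the exponent.** Let $p>2$, so that $k\ge2$, and put $M=\lfloor D/k\rfloor\ge2$. Set $r_l=M^{-l/(2p)}$ for $0\le l\le k-1$, and $r_k=r_{k-1}$. For $a\in(\mathbb Z/M)^{k-1}$, put $a_k=a_1+\dots+a_{k-1}$ and
$$x(a)=k^{-1/2}(r_1e_{a_1},\dots,r_ke_{a_k})\in(\mathbb R^M)^k\subset\mathbb R^D,$$
where the $e_b$ are the standard basis vectors of $\mathbb R^M$. These points lie in $\mathbb B$. Let $\mu$ be uniform on them.

We first bound the profile. Points whose first $l\le k-2$ labels agree are within distance $\sqrt2\,r_{l+1}$. Given $t\le1$, let $l\le k-1$ be the largest index with $t<\sqrt2\,r_l$. Then $\mu(B(x(a),t))\ge M^{-l}$ for every $a$, and $t^p\le2^{p/2}M^{-l/2}$. Hence
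$$\Psi_n(\mu)\le2^{p/2}n^{-1/2}.\tag{17}$$

Next, let $Z_a=\sum_{i:X_i=x(a)}\varepsilon_i$ and $\lambda=n/M^{k-1}\ge1$. We have $\mathbb EZ_a^2=\lambda$ and $\mathbb EZ_a^4\le3\lambda^2+\lambda$. By Hölder's inequality, $\mathbb E|Z_a|\ge\sqrt\lambda/2$.

Let $s_a$ be the sign of $Z_a$, with ties broken by independent fair coins. Given the sample, the $Z_a$ are independent and symmetric. So the $s_a$ are independent uniform signs, independent of $(|Z_a|)_a$.

Let $T_s$ be the form in Lemma C.3. As a polynomial on $(\mathbb R^M)^k$, it has degree $k$, and its derivatives on $\mathbb B$ have norm at most $k!\|T_s\|$. Thus $T_s/(k!\|T_s\|)\in\mathcal H^p$. Moreover,
$$T_s(x(a))=s_a\,k^{-k/2}M^{-(k-1)(k+2)/(4p)}.$$
Using this test function and Lemma C.3, we get
$$R_n\ge\frac{c\,M^{-(k-1)(k+2)/(4p)}}{(\log M)^{(k+1)/2}}\sqrt{\frac{M^{k-1}}n}=\frac{c\,M^{\theta(p)}}{(\log M)^{(k+1)/2}\sqrt n}.$$
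Together with (17), this proves the last claim of the theorem. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Intrinsic cutoff).** Let $A\subset\mathbb R^D$ be finite, with doubling dimension at most $d$. Let $t>0$ and $0<\epsilon\le1$. There is a smooth function $\chi=\chi[A,t,\epsilon]$ with values in $[0,1]$ such that:

1. $\chi(y)=1$ if $\operatorname{dist}(y,A)\le t$, and $\chi(y)=0$ if $\operatorname{dist}(y,A)\ge(1+\epsilon)t$.
2. $\|\nabla^l\chi\|\le C_{l,\epsilon}\,d^{(l-2)_+/2}t^{-l}$ for every $l$.
3. $\chi$ is flat wherever it equals $0$ or $1$.

*Proof.* If $A$ is empty, take $\chi=0$. Otherwise, rescale so that $t=1$. Choose $\tau\in(0,1/4)$, depending only on $\epsilon$, such that
$$\beta_0:=(1+\tau)^2<\beta_1:=(1-2\tau)(1+\epsilon)^2-\tau.$$
Let $A'$ be a maximal subset of $A$ with pairwise distances greater than $\tau$. The function $\delta(y)=\operatorname{dist}(y,A')$ lies between $\operatorname{dist}(y,A)$ and $\operatorname{dist}(y,A)+\tau$.

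For a probability measure $\pi$ on $A'$, let $m_\pi$ be its mean. Define the Lasry–Lions regularization
$$u(y)=\min_\pi\big\{(1-\tau)\,\mathbb E_{x\sim\pi}|x-y|^2+\tau|m_\pi-y|^2\big\}.$$
Then $|y|^2-u(y)=\Lambda^*(2y)$, where $\Lambda^*$ is the convex conjugate of
$$\Lambda(m)=\tau|m|^2+(1-\tau)\min\{\mathbb E_\pi|x|^2:m_\pi=m\}.$$
The function $\Lambda$ is $2\tau$-strongly convex. So $|y|^2-u(y)$ is convex with a $(2/\tau)$-Lipschitz gradient, and $\nabla u$ is also $(2/\tau)$-Lipschitz.

Let $Z$ be a standard Gaussian vector and $\sigma^2=\tau^4/(8d)$. Put
$$\bar u(y)=\mathbb E\,u(y+\sigma Z)-\sigma^2D.$$
Expanding the squares removes $D$:
$$\bar u(y)=\mathbb E\min_\pi\big\{(1-\tau)\mathbb E_\pi|x-y|^2+\tau|m_\pi-y|^2-2\sigma\langle m_\pi-y,Z\rangle\big\}.$$
Taking $\pi$ to be the point mass at a nearest point gives $\bar u\le\delta^2$. Dropping the middle term gives
$$\bar u(y)\ge(1-2\tau)\delta(y)^2-\mathbb E\max_{x\in A'}\big\{2\sigma\langle x-y,Z\rangle-\tau|x-y|^2\big\}.$$

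Bound the maximum by a log-sum-exp with parameter $\lambda=\tau/(4\sigma^2)=2d/\tau^3$. By Jensen's inequality, its expectation is at most
$$\lambda^{-1}\log\sum_{x\in A'}e^{-d|x-y|^2/\tau^2}.$$
By the doubling property, at most $2^{d(i+1)}$ points of $A'$ lie within distance $2^i\tau$ of $y$. Since $d\ge1$, the sum is at most
$$2^d+\sum_{i\ge1}2^{d(i+1)}e^{-d4^{i-1}}\le\Big(2+\sum_{i\ge1}2^{i+1}e^{-4^{i-1}}\Big)^d\le4^d.$$
We conclude that
$$(1-2\tau)\delta^2-\tau\le\bar u\le\delta^2.\tag{18}$$

For $l\ge2$, place two derivatives on $u$ and the other $l-2$ on the Gaussian density. A derivative of that density along $l-2$ unit vectors has $L^1$ norm at most $C_l\sigma^{-(l-2)}$. The constant does not depend on $D$, because only the span of those vectors matters. Hence
$$\|\nabla^l\bar u\|\le C_{l,\epsilon}\,d^{(l-2)/2}\qquad(l\ge2).$$
The function $\bar u+\tau$ is nonnegative and has a $(2/\tau)$-Lipschitz gradient. Therefore $|\nabla\bar u|^2\le(4/\tau)(\bar u+\tau)$, which is at most $C_\epsilon$ wherever $\bar u\le\beta_1$.

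Finally, compose $\bar u$ with a fixed smooth function that equals $1$ on $(-\infty,\beta_0]$, equals $0$ on $[\beta_1,\infty)$, and takes values in $(0,1)$ in between. Property 1 follows from (18). Properties 2 and 3 follow from the chain rule. ∎

**Lemma C.2 (Nested partitions).** Let $J=\lceil\log_2n\rceil$. For any $X_1,\dots,X_n\in\mathbb B$, there are successively finer partitions $\mathcal P_0,\dots,\mathcal P_J$ of the indices, where $\mathcal P_0$ has one cell. The cells of $\mathcal P_j$ have diameter at most $8L4^{-j}$, and
$$\sum_{V\in\mathcal P_j}\sqrt{|V|}\le\sqrt2\sum_{i=1}^nN_i(4^{-j})^{-1/2}.$$

*Proof.* We first treat one scale $t$, and write $N_i=N_i(t)$. Call $i$ a *mode* if $N_{i'}<2N_i$ whenever $|X_{i'}-X_i|\le2t$. Starting from any $i$, repeatedly move to an index that violates this condition. After at most $\log_2n$ moves, we reach a mode $z(i)$ with $N_{z(i)}\ge N_i$.

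Choose a maximal set of modes at pairwise distances greater than $2t$, and call them centers. Assign $i$ to the center within distance $t$ of $X_i$ if there is one; such a center is unique. Otherwise, assign $i$ to a center within distance $2t$ of $X_{z(i)}$.

In both cases the center $c$ and its cell $V$ satisfy $N_i<2N_c\le2|V|$. Summing $|V|^{-1/2}$ over all indices gives $\sum_V\sqrt{|V|}\le\sqrt2\sum_iN_i^{-1/2}$. The cells have diameter at most $4Lt$. Write $\mathcal Q_j$ for this partition at $t=4^{-j}$.

To make the partitions nested, put $\mathcal P_J=\mathcal Q_J$. Given $\mathcal P_{j+1}$ with $j\ge1$, choose a uniformly random index in each of its cells. Merge the cells whose chosen indices lie in the same $V\in\mathcal Q_j$. The merged cell has expected size $|V|$. By concavity of the square root, some outcome $\mathcal P_j$ satisfies
$$\sum_{V\in\mathcal P_j}\sqrt{|V|}\le\sum_{V\in\mathcal Q_j}\sqrt{|V|}.$$
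Its cells have diameter at most $4L4^{-j}+2\cdot8L4^{-j-1}=8L4^{-j}$. The one-cell partition $\mathcal P_0$ satisfies both bounds directly. ∎

The last lemma is a version of the known bound for random Steiner polynomials (Galicer et al., 2018). We include a proof.

**Lemma C.3.** Let $M,k\ge2$, and let $s_a$, $a\in(\mathbb Z/M)^{k-1}$, be independent uniform signs. With $a_k=a_1+\dots+a_{k-1}$, define
$$T_s(y^{(1)},\dots,y^{(k)})=\sum_as_a\prod_{l=1}^ky^{(l)}_{a_l}.$$
With probability at least $1/2$, we have $\|T_s\|\le C_k(\log M)^{(k+1)/2}$.

*Proof.* Call a unit vector *simple* if all its nonzero entries have the same magnitude. Let a unit vector have ordered magnitudes $y_1^*\ge\dots\ge y_M^*$, and put $y^*_{M+1}=0$. It is a combination of simple vectors with coefficients $\sqrt q\,(y_q^*-y_{q+1}^*)$. By the Cauchy–Schwarz inequality, these coefficients sum to
$$\sum_qy_q^*(\sqrt q-\sqrt{q-1})\le\sqrt{1+\log M}.$$

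Now fix simple arguments with support sizes $q_1,\dots,q_k$, and let $q=\max_lq_l$. Any $k-1$ of the labels $a_1,\dots,a_k$ determine the remaining one. So at most $q_1\cdots q_k/q$ terms of $T_s$ are nonzero, and their squares sum to at most $1/q$. By Hoeffding's inequality, $|T_s|$ exceeds $x$ with probability at most $2e^{-qx^2/2}$.

There are at most $(2M+1)^{kq}$ such tuples of arguments. Take $x^2=2k\log(2M+1)+2\log8$. A union bound shows that $|T_s|\le x$ on all simple tuples, except with probability at most $\sum_{q\ge1}2\cdot8^{-q}<1/2$. By multilinearity, $\|T_s\|\le x(1+\log M)^{k/2}$ on this event. ∎
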